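# A Short Proof of the Equilibrium Theorem for Competition and Cooperation Between an MNO and an MVNO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi, Chen and Sarkar studied a sequential game in which a Mobile Network Operator (MNO) invests in resources, a Mobile Virtual Network Operator (MVNO) leases some of them, and the two compete for End-Users (EUs) who have no outside option. Suppose that the leasing fee $s$ and the investment cost $\gamma$ satisfy $s\ge\gamma>0$, and that the MNO breaks ties toward larger investments. Their main theorem says that the pure-strategy Subgame Perfect Nash Equilibrium (SPNE) outcome then exists, is unique, and has one of two forms: minimal investment with full leasing, or larger investment with partial leasing. We give a short, self-contained proof. One further identity shows that full leasing occurs exactly when $s<8\gamma$, a threshold previously studied numerically. We also give short derivations of their bargaining solution and, conditional on interior pricing, of their formulas for EUs with an outside option.

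## I. Introduction

An MNO that leases capacity to an MVNO gains a customer and strengthens a rival. The lease brings in a fee, but it also makes the MVNO more attractive to the EUs for whom the two Service Providers (SPs) compete. The MNO must weigh these effects when she decides how much to build.

In this work, we revisit the model of this trade-off due to Lotfi, Chen and Sarkar [1]. Their main theorem [1, Theorems 1–4 and Corollaries 1–2] establishes the existence, the uniqueness and the two forms of the SPNE outcome when EUs have no outside option. Our goal is a simpler proof of the whole statement.

Leasing and competition among wireless operators have been studied in several models, for example [5], [6]. The works closest to ours are [1]–[4]. The game first appears in [2], which considers only interior price equilibria. The later paper [3] allows EUs to value the two SPs unequally, and [4] develops the bargaining version. Both [1] and [3] exclude corner equilibria in an appendix, leave the investment of the MNO as the solution of a maximization, and locate the switch between the two outcomes numerically. The pricing stage is a Hotelling duopoly [7], whose analysis is classical [8], [9].

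We keep backward induction, but express every stage through the leased fraction $t$ of the resources. This has three effects.

1. The two SPs face demands of the same form, so one short argument treats all price equilibria. It replaces Theorems 1 and 2 of [1] and the two theorems in its appendix.
2. The lease of the MVNO is determined by the sign of one affine function. This removes the concave, convex and linear cases of [1], [2], together with the comparison of boundary payoffs.
3. The MNO can be viewed as choosing $t$ herself. Her payoff becomes a quadratic minus a multiple of $1/t$, and one factorization finds its maximum.

Several ingredients are not ours. The fraction $t$ appears in the bargaining analysis of [1], and is called the degree of cooperation in [3]. The equality of markup and market share is the usual Hotelling first order condition, and [3] notes it as a consequence of the price formulas. Letting a leader optimize over the response she induces is a standard device. We have not found the factorization or the exact threshold in earlier work. Our proofs use no result of [1]–[4].

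Section II presents the model. Sections III-A and III-B contain the entire proof of the main theorem, for $s\ge\gamma>0$ and under the tie-breaking rule of [1]. The remaining parts are supplementary. Section III-C derives the threshold $s=8\gamma$, and Section III-D treats bargaining. Section IV treats the outside option, conditional on interior pricing. Section V concludes.

## II. Model

We recall the model of [1].

### SPs

The MNO is the leader, SP$_L$, and the MVNO is the follower, SP$_F$. SP$_L$ invests in $I_L>0$ resources, of which SP$_F$ leases $I_F\in[0,I_L]$. SP$_j$ charges a price $p_j\in\mathbb R$ and serves a fraction $n_j$ of the EUs at unit cost $c$. The payoffs are

$$
\pi_F=n_F(p_F-c)-sI_F^2,\qquad
\pi_L=n_L(p_L-c)+sI_F^2-\gamma I_L^2, \tag{1}
$$

where $s\ge\gamma>0$. We call $m_j=p_j-c$ the *markup* of SP$_j$ and $m_jn_j$ her *revenue*. Throughout, $i$ denotes the rival of $j$, and

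$$
t=\frac{I_F}{I_L}\in[0,1],\qquad z=9sI_L^2>0,\qquad r=\frac{\gamma}{s}\in(0,1].
$$

### EUs

A unit mass of EUs is spread uniformly over $[0,1]$. Put $t_L=t$ and $t_F=1-t$. The EU at $x$ gets utility $v^*-t_Lx-p_L$ from SP$_L$ and $v^*-t_F(1-x)-p_F$ from SP$_F$, where $v^*$ is a constant. Every EU must subscribe, and picks an SP that gives the higher utility.

### Non-Cooperative Sequential Game Formulation

The moves are made in four stages:

1. SP$_L$ chooses $I_L$.
2. SP$_F$ chooses $I_F$.
3. The SPs choose their prices simultaneously.
4. The EUs subscribe.

**Definition 1.** An *SPNE* is a profile of pure strategies that induces a Nash Equilibrium (NE) in every subgame. Its *outcome* is the resulting tuple $(I_L,I_F,p_L,p_F,n_L,n_F)$.

We adopt the tie-breaking rule of [1].

**Assumption 1.** Among several optimal investments, SP$_L$ takes the largest.

## III. EUs with No Outside Option

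### A. SPNE Analysis

**Stage 4.** The EU at $x$ strictly prefers SP$_L$ exactly when $x<t_F+m_F-m_L$, and at most one EU is indifferent. Write $[y]=\min\{1,\max\{0,y\}\}$. Since $t_L+t_F=1$, both shares are given by

$$
n_j=[\,t_i+m_i-m_j\,]. \tag{2}
$$

**Stage 3.** The investments are now fixed, so each SP maximizes her revenue.

**Theorem 1.** *For every $t\in[0,1]$, the pricing game has exactly one pure NE, namely*

$$
m_F=n_F=\frac{1+t}{3},\qquad m_L=n_L=\frac{2-t}{3}. \tag{3}
$$

*Proof.* Suppose that $n_j=1$ in an NE. If $m_j>0$, the rival, who earns nothing, would earn a positive revenue at markup $m_j/2$. If $m_j\le0$, SP$_j$ could raise her markup by $\frac12$, keep a share $n\in[\frac12,1]$, and earn $(m_j+\frac12)n>m_j$. Both are impossible, so in an NE both shares lie in $(0,1)$.

By (2), the derivative of $m_jn_j$ in $m_j$ is then $n_j-m_j$, so $m_j=n_j$. Hence $n_F=t+n_L-n_F=t+1-2n_F$, which gives (3).

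Conversely, the markups in (3) produce the shares in (3). If SP$_j$ deviates to a markup $m$, she earns $m\,[2n_j-m]$. This is nonpositive unless $0<m<2n_j$, and in that range it is at most $m(2n_j-m)\le n_j^2$, her current revenue. ∎

By (1) and (3), the payoffs in the first two stages are given by

$$
9\pi_F=(1+t)^2-zt^2,\qquad 9\pi_L=(2-t)^2+zt^2-rz. \tag{4}
$$

**Stage 2.** Given $z$, SP$_F$ chooses $t\in[0,1]$.

**Theorem 2.** *The unique optimal choice of SP$_F$ is $t(z)=1/\max\{1,z-1\}$.*

**Remark 1.** Equivalently, $I_F=I_L$ if $I_L\le\sqrt{2/(9s)}$, and $I_F=I_L/(9sI_L^2-1)$ otherwise.

*Proof.* The derivative of $9\pi_F$ in $t$ is $2\big(1-(z-1)t\big)$. It is positive on $[0,t(z))$ and negative on the possibly empty interval $(t(z),1]$. ∎

**Stage 1.** SP$_L$ chooses $z$, anticipating $t(z)$.

**Theorem 3.** *SP$_L$ has a largest optimal investment $I_L^*$. It is the largest solution of*

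$$
\max_{I_L\ge\sqrt{2/(9s)}}\ \ \frac19\Big(2-\frac1{9sI_L^2-1}\Big)^2+s\Big(\frac{I_L}{9sI_L^2-1}\Big)^2-\gamma I_L^2. \tag{5}
$$

*Proof.* For $z\le2$ we have $t=1$, so $9\pi_L=1+(1-r)z$ is nondecreasing. We may therefore restrict to $z\ge2$, where $t=1/(z-1)$ and (4) gives (5). On this range, choosing $z=1+1/t$ amounts to choosing $t\in(0,1]$, and

$$
9\pi_L=\Phi(t):=4-r-3t+2t^2-\frac rt. \tag{6}
$$

The function $\Phi$ is continuous and tends to $-\infty$ as $t\downarrow0$. It thus has a smallest maximizer $t^*$, which corresponds to the largest optimal $z$. ∎

### B. The Outcome of the Game

We can now state the main theorem of [1].

**Theorem 4.** *Let $s\ge\gamma>0$. Under Assumption 1, an SPNE exists and its outcome is unique. SP$_L$ invests the amount $I_L^*$ of Theorem 3, and exactly one of the following holds.*

- ***Outcome A:*** *$I_L^*>\sqrt{2/(9s)}$ and $I_F^*=t^*I_L^*$, where $t^*=1/(9sI_L^{*2}-1)\in(0,1)$. The prices and shares are*
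$$p_F^*-c=n_F^*=\frac{1+t^*}{3},\qquad p_L^*-c=n_L^*=\frac{2-t^*}{3}.$$
- ***Outcome B:*** *$I_L^*=I_F^*=\sqrt{2/(9s)}$. The prices and shares are*
$$p_F^*-c=n_F^*=\frac23,\qquad p_L^*-c=n_L^*=\frac13.$$

**Remark 2.** The condition $\gamma>0$ is implicit in [1] and cannot be dropped. If $\gamma=0<s$, then $\Phi(t)=4-t(3-2t)$, and the supremum $4/9$ of $\pi_L$ is not attained.

*Proof.* Equation (2) and Theorems 1–3 determine the shares, the prices, the lease and the investment in turn, after every history. They also show that these choices are optimal given the later ones. Hence they form an SPNE, and no other outcome is possible. By (3), $t^*<1$ gives Outcome A and $t^*=1$ gives Outcome B. ∎

### C. The Threshold and Discussions

The proof of the main theorem is complete. In [1], simulations are used to decide which outcome occurs. Formula (6) decides this exactly.

**Theorem 5.** *Let $\gamma>0$ and let Assumption 1 hold. If $\gamma\le s<8\gamma$, Outcome B occurs. If $s\ge8\gamma$, Outcome A occurs with $t^*=\tau$ and $I_L^*=\sqrt{(1+\tau)/(9s\tau)}$, where $\tau$ is the unique root in $(0,\frac14]$ of*

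$$
\tau^2(3-4\tau)=\gamma/s. \tag{7}
$$

*Proof.* The left side of (7) increases strictly from $0$ to $\frac18$ on $[0,\frac14]$. Thus $\tau$ is well defined for $r\le\frac18$, and then $\Phi(\tau)=4-r-6\tau(1-\tau)$. Consequently

$$
t\big(\Phi(\tau)-\Phi(t)\big)=-2t^3+3t^2-6\tau(1-\tau)t+r=(t-\tau)^2(3-4\tau-2t). \tag{8}
$$

For $t\in(0,1]$ the last factor is positive, except that it vanishes when $\tau=\frac14$ and $t=1$. So $\tau$ is the only maximizer if $r<\frac18$. If $r=\frac18$, the maximizers are $\frac14$ and $1$, and Assumption 1 selects $\frac14$.

Raising $r$ above $\frac18$ subtracts $(r-\frac18)(1+1/t)$ from $\Phi$. This loss is strictly smallest at $t=1$, which therefore becomes the only maximizer. ∎

Thus, in equilibrium, the MVNO leases either all of the new resources or at most a quarter of them.

The proofs also show that Assumption 1 matters at only two fees. At $s=\gamma$, every $z\in(0,2]$ is optimal. At $s=8\gamma$, both $z=2$ and $z=5$ are optimal, with $\pi_L=11/36$. In [3, Remark 2], uniqueness without tie-breaking is suggested on numerical grounds for $s>\gamma$. For equal valuations and uncapped investment, it therefore holds exactly when $s\ne8\gamma$.

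The simulations in [3, Section II-D] place the switch near $s=2$ for $\gamma=0.5$, whereas Theorem 5 places it at $s=4$. A possible explanation is that $\Phi'(t)=\big(r-t^2(3-4t)\big)/t^2$, so an interior local maximum appears as soon as $s>4\gamma$. It becomes a global maximum only at $s=8\gamma$.

### D. The Bargaining Framework

Now the SPs agree on the investments, subject to a regulatory floor $I_L\ge I_{\min}>0$, and then price as in Theorem 1. They also agree on a payment $T\in\mathbb R$ from SP$_F$ to SP$_L$, which replaces $sI_F^2$ in (1). Let $d_L,d_F$ be fixed disagreement payoffs, and let $w\in[0,1]$ be the bargaining power of SP$_F$.

**Definition 2.** A *Nash Bargaining Solution (NBS)* maximizes $(\pi_F-d_F)^w(\pi_L-d_L)^{1-w}$ subject to $\pi_F\ge d_F$ and $\pi_L\ge d_L$, with the convention $0^0=1$.

**Theorem 6** (cf. [1, Theorem 5]). *Suppose that $E^*=\frac59-\gamma I_{\min}^2-d_L-d_F>0$. The NBSs are exactly the agreements with*

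$$
I_L=I_{\min},\qquad I_F\in\{0,I_{\min}\},\qquad T=n_F^2-d_F-wE^*.
$$

**Remark 3.** For $I_F=I_{\min}$, the payment is implemented by the fee $s=T/I_F^2$, which is the formula of [1]. For $I_F=0$, a nonzero payment requires a lump sum, as introduced in [4].

*Proof.* By (3), the total gain $E=\pi_L+\pi_F-d_L-d_F$ is

$$
E=E^*-\tfrac29\,t(1-t)-\gamma(I_L^2-I_{\min}^2).
$$

By the weighted arithmetic–geometric mean inequality, the objective is at most $w^w(1-w)^{1-w}E$, with equality exactly when $\pi_F-d_F=wE$. Whenever $E\ge0$, one feasible value of $T$ achieves this. Finally, $E\le E^*$, with equality exactly when $I_L=I_{\min}$ and $t\in\{0,1\}$. ∎

## IV. EUs with Outside Option

In the second model of [1], the share $n_j$ in (1) is replaced by

$$
\tilde n_j=n_j+k-p_j+bI_Lt_i,
$$

where $n_j$ is given by (2), and $k$ and $b\ge0$ are constants. The analysis in [1] concerns interior price equilibria, meaning those with $0<n_j<1$. The same steps recover its formulas. Put

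$$
h=\frac{1+bI_L}{5}>0,\qquad g=\frac{h+k-c}{3}.
$$

**Theorem 7.** *Any interior NE of the pricing game has $m_F=g+ht$ and $m_L=g+h(1-t)$, with revenues $2m_F^2$ and $2m_L^2$. Suppose that such an NE is played after every admissible pair of investments. Then:*

1. *If $g>0$, the unique optimal choice of SP$_F$ is $t=1/\max\{1,\beta\}$, where $\beta=(sI_L^2-2h^2)/(2gh)$.*
2. *If $g\le0$, then $t=1$ is optimal when $sI_L^2\le2h^2+4gh$, and $t=0$ is optimal otherwise.*
3. *Every NBS has $I_F\in\{0,I_L\}$.*

**Remark 4.** We do not claim that an interior NE exists in this model. It can fail to exist even under the condition $bI_L<4$ of [1, Theorem 6]. Take $bI_L=1$, $t=\frac12$ and $k-c=11$. The formulas give each SP markup $4$ and revenue $32$, but a deviation to markup $6$ earns $6\cdot5.5=33$.

*Proof.* In the interior, $\tilde n_j=5ht_i+k-c+m_i-2m_j$. The first order conditions are $\tilde n_j=2m_j$, and their unique solution is $m_j=g+ht_i$.

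Hence $\pi_F=2(g+ht)^2-sI_L^2t^2$, whose derivative in $t$ is $4gh-2(sI_L^2-2h^2)t$. For $g>0$ this equals $4gh(1-\beta t)$, and the proof of Theorem 2 applies. For $g\le0$ it is affine and nonpositive at $t=0$, so an endpoint is optimal. The payoff at $t=1$ minus that at $t=0$ is $2h^2+4gh-sI_L^2$.

The total revenue is $2g^2+2(g+h)^2-4h^2t(1-t)$. As in Theorem 6, an NBS maximizes the total gain, so $t\in\{0,1\}$. ∎

## V. Conclusion

We gave a short proof of the theorem of Lotfi, Chen and Sarkar on the SPNE outcome without an outside option, for $s\ge\gamma>0$ and under their tie-breaking rule. In terms of the leased fraction, the prices follow from the equality of markup and share, the lease from the sign of an affine function, and the investment from the single function (6). A factorization then shows that the switch from full to partial leasing occurs at $s=8\gamma$.
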